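# Collapse of Fixed-Penalty Stochastic ADMM in Low-Dose Ptychography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bui and Di proved that their stochastic ADMM for regularized ptychography has a KKT accumulation point, assuming among other things that its multiplier increments are square summable. We show that without this hypothesis the method can lose the image altogether. Let $\beta$ be the penalty on the data constraint, and let $\kappa$ be the largest fraction of diffracted energy that an object can send to the detector pixels with nonzero counts. Take a known probe, the unweighted gradient estimator and nonincreasing Robbins–Monro step sizes. If $(1+\beta)\kappa<1$, the iterates converge almost surely to the zero image, from every initialization and for every batch size and regularization weight. The constant $1+\beta$ is sharp. For Poisson data whose redundancy is large compared with the logarithm of the image size, collapse occurs with high probability at any peak dose below $\log(1+1/\beta)$ photons per detector pixel. Versions hold for the illumination-weighted estimator and for bounded blind runs. With the Poisson metric and the unweighted estimator, repeating the scan at any fixed dose leaves an error floor, although the variational model is consistent. Finally, for a known probe and small unweighted steps, nondegenerate local minimizers of an explicit proximal hull of the objective, away from its nonsmooth points, attract the iterates while the multipliers may oscillate with period two.

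## 1. Introduction

Ptychography recovers a complex-valued specimen from diffraction patterns recorded under overlapping illuminations. Radiation-sensitive specimens must be imaged at low dose [23]. Fast detectors then produce very many patterns in which most pixels record nothing [14]. Such data call for an algorithm that processes a few patterns at a time and respects the counting statistics.

The alternating direction method of multipliers (ADMM) suits this problem because the amplitude and Poisson metrics have explicit proximal maps [4, 20]. Fannjiang and Zhang [7] analyzed the fixed points and local convergence of the related Douglas–Rachford splitting. Chang, Enfedaque and Marchesini [3] proved convergence for blind ptychography with smoothed metrics, sufficient overlap and a large penalty. General results on nonconvex ADMM [9, 17, 19] also require the penalty to dominate a smoothness constant. The unsmoothed metrics have no such constant.

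For large data sets, stochastic gradient methods have been analyzed in [12] and tested at scale in [13]. Bui and Di [2] combined them with ADMM and with the weighted difference of anisotropic and isotropic total variation (AITV) [10]. Their Theorem 3.5 gives a Karush–Kuhn–Tucker (KKT) accumulation point for any fixed penalties. It assumes unbiased estimators with controlled second moments, Robbins–Monro steps, bounded primal iterates and square-summable multiplier increments. They point out that the last hypothesis is strong and propose to weaken the assumptions.

Known counterexamples for nonconvex ADMM do not show what is lost when that hypothesis is dropped. The closest ones we know are small constructed problems that fail from chosen initializations [9], [21, Example 3], [8, Proposition C.1]. The last of these gives a non-KKT two-cycle for every large penalty, with an initialization that depends on the penalty.

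In this work we show that, for every penalty, the algorithm of [2] fails from *every* initialization on *typical* redundant data of low enough dose. Throughout, the step sizes are nonincreasing and satisfy the Robbins–Monro conditions. For a known probe and the unweighted estimator, the results are as follows.

1. If $(1+\beta)\kappa<1$, the iterates tend to zero almost surely. For full batches without regularization, and with the tie-breaking allowed in [2], this condition is also necessary for all runs to collapse (Theorem 3.5).
2. For sufficiently redundant Poisson data, the condition holds with high probability when the peak dose is below $\log(1+1/\beta)$. This dose is sharp for flat diffraction patterns (Theorem 3.6).
3. With the Poisson metric, every run has a positive error floor, with high probability, when the scan is repeated many times at a fixed dose (Theorem 3.7).
4. Nondegenerate local minimizers of a different, explicit objective, away from its nonsmooth points, attract the iterates when the steps are small (Theorem 3.8). In an example with the penalty of [2] and three photons per pixel, such a limit triples the contrast of a weak specimen (Section 4).

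The collapse also holds, at a lower dose, for the illumination-weighted estimator of [2]. The collapse and the error floor extend to bounded blind runs, where our dose bound requires repeated scans.

The main step compares the proximal point with its reflection through the origin. This use of symmetry goes back to the Zames–Falb inequalities for odd monotone nonlinearities [22]. The averaging is standard stochastic approximation [1]. The period-two orbits are analogous to the edge-of-stability oscillations of gradient descent [5, 6], here occurring in the multipliers.

Section 2 recalls the algorithm and derives inequalities for its subproblems. Section 3 states the main results, Section 4 evaluates them in examples, and Section 5 concludes.

## 2. Mathematical Model

We treat complex vectors as real Euclidean vectors, with $\langle x,y\rangle=\operatorname{Re}\sum_i\bar x_iy_i$. Gradients of functions are written $\operatorname{grad}$, and $\nabla$ is the discrete image gradient. As in [2], $\operatorname{sgn}w=w/|w|$ for $w\ne0$, and $\operatorname{sgn}0$ may be any point of the closed unit disc.

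Let $z\in\mathbb C^{n^2}$ be the object, $\omega\in\mathbb C^{m^2}$ the probe, $S_1,\dots,S_N$ the scanning windows and $\mathcal F$ the unitary discrete Fourier transform. Put $A_jz=\mathcal F(\omega\circ S_jz)$, and let $A$ stack the matrices $A_j$. Then $A_j^*A_j=\operatorname{diag}_i(\omega_{ij}^2)$, where $\omega_{ij}\ge0$ is the probe amplitude on pixel $i$ in scan $j$. When the probe is known, we assume that every pixel is illuminated, so $A^*A$ is invertible. A scan has *$L$ passes* if every window of a base scan occurs $L$ times, each time with its own data.

We call each of the $Nm^2$ rows $\ell$ of $A$ a *detector pixel*. It is *lit* if its datum $d_\ell\ge0$ is nonzero. We write $\mathcal D$ for the set of lit pixels and $\|a\|_{\mathcal D}^2=\sum_{\ell\in\mathcal D}|a_\ell|^2$. The objective in [2] is
$$F(z)=\sum_\ell\varphi_{d_\ell}(|(Az)_\ell|)+\lambda R(\nabla z),\qquad R(v)=\|v\|_1-\alpha\|v\|_{2,1},\tag{1}$$
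with $\alpha\in[0,1]$. We allow any $\lambda\ge0$. The amplitude Gaussian metric (AGM) and the intensity Poisson metric (IPM) are
$$\varphi_d(x)=\tfrac12(x-\sqrt d)^2\quad\text{(AGM)},\qquad \varphi_d(x)=\tfrac12(x^2-d\log x^2)\quad\text{(IPM)}.$$

### 2.1. Stochastic ADMM

The algorithm splits $u=Az$ and $v=\nabla z$, with multipliers $\Lambda,y$ and penalties $\beta=\beta_1>0$ and $\beta_2>0$. Set $p=-\Lambda/\beta$ and $q=-y/\beta_2$. At time $t$, a mini-batch $n^t$ of $b$ scans is drawn uniformly, independently of the past. With $a^t=Az^t$, Algorithm 1 of [2] reads
$$\begin{aligned}
&w^t=a^t+p^t,\qquad u^t=U(|w^t|)\circ\operatorname{sgn}w^t,\qquad e^t=w^t-u^t,\\
&v^t\in\operatorname{prox}_{(\lambda/\beta_2)R}(\nabla z^t+q^t),\qquad f^t=\nabla z^t+q^t-v^t,\\
&z^{t+1}=z^t-\delta_tg^t,\\
&p_j^{t+1}=\begin{cases}e_j^t+a_j^{t+1}-a_j^t,&j\in n^t,\\ p_j^t,&j\notin n^t,\end{cases}\qquad q^{t+1}=f^t+\nabla(z^{t+1}-z^t).
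\end{aligned}\tag{2}$$
The function $U$ and the estimator $g^t$ are given below. Only the blocks $j\in n^t$ of $u^t$ and $e^t$ are computed, but it is convenient to define all of them.

#### 2.1.1. $u$-subproblem

At a detector pixel with datum $d$,
$$U(x)=\frac{\sqrt d+\beta x}{1+\beta}\quad\text{(AGM)},\qquad U(x)=\frac{\beta x+\sqrt{\beta^2x^2+4(1+\beta)d}}{2(1+\beta)}\quad\text{(IPM)}.$$
In both cases $0<U'<1$ on $(0,\infty)$, and for $x>0$
$$U\big(x+\varphi_d'(x)/\beta\big)=x\quad\text{whenever }x+\varphi_d'(x)/\beta\ge0.\tag{3}$$
Let $\psi(w)=\int_0^{|w|}U(x)\,dx$. The next two lemmas are proved in Appendix A.

**Lemma 2.1.** *For $a,\tilde a,p\in\mathbb C$, put $w=a+p$, $u=U(|w|)\operatorname{sgn}w$, $e=w-u$ and $\sigma=(1+\beta)u-\beta w$.*

*(a) We have $\beta e=a-\sigma-(e-p)$ and $|\sigma|^2\le(1+\beta)d$.*

*(b) With $Q_1(x)=\frac\beta2\big(|a+x|^2-\psi(a+x)\big)+(1+\frac\beta2)\langle\tilde a,x\rangle$,*
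$$\langle\tilde a,\sigma\rangle\le\tfrac{1+\beta}2\big(|a|^2+|\tilde a|^2\big)+Q_1(p)-Q_1(e).$$

*(c) For IPM, with $Q_2(x)=\frac\beta2|x|^2-\langle a,x\rangle$,*
$$\langle a,\sigma\rangle\le d+Q_2(p)-Q_2(e).$$

The data act on the object through $\sigma$, and the differences $Q(p)-Q(e)$ will average out along a run. Part (b) therefore bounds the average pull of a lit pixel by $(1+\beta)|a|$, whatever its count. The corresponding term in the gradient of IPM is $d/\bar a$, which is unbounded as $a\to0$.

#### 2.1.2. $v$-subproblem

**Lemma 2.2.** *The vectors $f^t$ are bounded by a deterministic constant, and*
$$\langle\nabla z^t,f^t\rangle\ge\tfrac12\|f^t\|^2-\tfrac12\|q^t\|^2.$$

#### 2.1.3. $z$-subproblem

Let $N_i$ be the set of scans whose window contains pixel $i$, and let $n_i^t=n^t\cap N_i$. For $\gamma\in(0,1]$, set
$$g_i^t=\frac1{|n_i^t|}\sum_{j\in n_i^t}\Psi_{ij}\Big(\beta(A_j^*e_j^t)_i+\frac{\beta_2}{|N_i|}(\nabla^\top f^t)_i\Big),\qquad \Psi_{ij}=\frac1{\gamma+(1-\gamma)\omega_{ij}^2/\|\omega\|_\infty^2},\tag{4}$$
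with $g_i^t=0$ if $n_i^t$ is empty. The *unweighted* case $\gamma=1$ is the SGD estimator of [2]. The case $\gamma<1$ is their PIE estimator, up to a constant absorbed into $\delta_t$.

Let $\bar\Psi_i$ be the mean of $\Psi_{ij}$ over $j\in N_i$, and define
$$\varpi_{ij}=\Psi_{ij}/\bar\Psi_i\in[\gamma,1/\gamma],\qquad \tilde A_j=A_j\operatorname{diag}_i(\varpi_{ij}),\qquad \Pi=\operatorname{diag}_i\Big(\frac{\bar\Psi_i\,\mathbb P(n_i^t\ne\emptyset)}{|N_i|}\Big).$$
Write $\mathbb E_t$ for expectation given $n^0,\dots,n^{t-1}$. By symmetry, the coefficient $\mathbb 1_{\{j\in n^t\}}/|n_i^t|$ has mean $\mathbb P(n_i^t\neq\emptyset)/|N_i|$ for every $j\in N_i$. Hence
$$\mathbb E_tg^t=\Pi\big(\beta\tilde A^*e^t+\beta_2\nabla^\top f^t\big).\tag{5}$$
The matrix $\tilde A^*A$ is diagonal and at least $\gamma A^*A$. If $\gamma=1$, then $\tilde A=A$. We write $\tilde a^t=\tilde Az^t$.

#### 2.1.4. $\omega$-subproblem

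In the blind case we use the unweighted estimators only. The matrix $A^t$ is built from $\omega^t$, we set $a^t=\tilde a^t=A^tz^t$, and
$$\omega^{t+1}=\omega^t-\delta_\omega^t\,\frac\beta b\sum_{j\in n^t}\overline{S_jz^t}\circ\mathcal F^{-1}e_j^t.$$
In (4), the term $A_j^*e_j^t$ becomes $(A_j^{t+1})^*\big(e_j^t+(A_j^{t+1}-A_j^t)z^t\big)$. On bounded sets, this changes $g^t$ by $O(\delta_\omega^t)$.

## 3. Convergence Analysis

The following assumption holds in the rest of the paper.

**Assumption 3.1.** *The steps $\delta_t>0$ are deterministic and nonincreasing, with $\sum_t\delta_t=\infty$ and $\sum_t\delta_t^2<\infty$. Ties in $u^t$ and $v^t$ are resolved by a rule that depends only on the past. In the blind case $\delta_\omega^t=O(\delta_t)$, and conclusions are asserted on the event that $\{(\omega^t,z^t)\}$ is bounded.*

Unless a statement restricts them, the metric, the initialization and the parameters $b,\lambda,\alpha,\beta,\beta_2$ are arbitrary. We first bound the iterates and then average the inequalities of Section 2. All proofs are in Appendix B.

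**Lemma 3.2.** *If $\{(\omega^t,z^t)\}$ is bounded, so is $\{(p^t,q^t,e^t)\}$. In the non-blind case, $\{z^t\}$ is bounded almost surely (a.s.).*

**Lemma 3.3.** *For every scan $j$ and every locally Lipschitz function $Q$, the series*
$$\sum_t\delta_t\big[Q(\omega^t,z^t,e_j^t)-Q(\omega^t,z^t,p_j^t)\big]$$
*converges a.s. The same holds with $(f^t,q^t)$ in place of $(e_j^t,p_j^t)$.*

**Proposition 3.4.** *With $\sigma^t=(1+\beta)u^t-\beta w^t$, we have a.s.*
$$\sup_T\sum_{t<T}\delta_t\langle\tilde a^t,a^t-\sigma^t\rangle<\infty.$$

We measure the sparsity of the data by
$$\kappa=\sup_{Az\ne0}\frac{\|Az\|_{\mathcal D}^2+\|\tilde Az\|_{\mathcal D}^2}{2\langle\tilde Az,Az\rangle}.\tag{6}$$
For $\gamma=1$ this is $\sup\|Az\|_{\mathcal D}^2/\|Az\|^2$. In the blind case the supremum also runs over $\omega$.

**Theorem 3.5 (collapse).**

*(a) If $(1+\beta)\kappa<1$, then $a^t\to0$ a.s. In the non-blind case $z^t\to0$ a.s. For IPM with $d\ne0$, the objective (1) tends to $+\infty$, and no accumulation point is a KKT point.*

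*(b) Consider the non-blind case with $\gamma=1$, $b=N$ and $\lambda=0$. For every data set with $(1+\beta)\kappa\ge1$, some initialization and some choice of $\operatorname{sgn}0$ give a constant run with $z^t\neq0$.*

*(c) Let $\gamma=1$, and let $k\le m^2$ be an integer with $(1+\beta)k/m^2>1$. There is a non-blind instance with $\kappa=k/m^2$ that has a constant run with $z^t\ne0$ and no ties, for all $b,\lambda,\alpha,\beta_2$.*

**Remark 1.** Take a known probe, $\gamma=1$, $b=N$ and $|N_i|$ independent of $i$. Then $g^t$ is a constant multiple of the exact gradient of the augmented Lagrangian, and the iterates are bounded by Lemma 3.2. For small steps, every hypothesis of [2, Theorem 3.5] other than the summability of the multiplier increments holds. By part (a), that hypothesis cannot be removed for any penalty, and not even boundedness of the objective survives its removal.

Now let the data be independent Poisson counts with means $I=|Az^\natural|^2\ne0$, generated by the true object and probe. Define the peak dose and the redundancy by
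$$\nu=\max_\ell I_\ell,\qquad \varrho=m^2\Big/\max_j\sum_i\frac{\omega_{ij}^2}{(A^*A)_{ii}}.$$
If $A^*A$ is a multiple of the identity, then $\varrho=Nm^2/n^2$ is the number of measurements per object pixel. Put
$$\theta=\frac1{1+\beta},\qquad \mu=\frac{1+\gamma^2}{2\gamma}(1-e^{-\nu}),\qquad H=\theta\log\frac\theta\mu-\theta+\mu.$$
If $\mu<\theta$, then $H>0$. For $\gamma=1$, the condition $\mu<\theta$ is the same as $\nu<\log(1+1/\beta)$.

**Theorem 3.6 (critical dose).**

*(a) In the non-blind case, if $\mu<\theta$, then $(1+\beta)\kappa<1$ with probability at least $1-n^2e^{-\gamma^3\varrho H}$.*

*(b) In the blind case with $L$ passes, if $\nu<\log(1+1/\beta)$, then $(1+\beta)\kappa<1$ with probability at least $1-(Nm^2/L)e^{-LH}$.*

*(c) If $\gamma=1$ and $I_\ell=\nu>\log(1+1/\beta)$ for all $\ell$, then $(1+\beta)\kappa>1$ with probability at least $1-e^{-2Nm^2(\mu-\theta)^2}$.*

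For $\gamma=1$ and $\varrho/\log n\to\infty$, a penalty $\beta\ge1/(e^\nu-1)$ is thus necessary to avoid collapse. A larger penalty or dose still leaves an error. For a vector $J$ of intensities, let
$$\Phi(J)=\sum_\ell\big(J_\ell-\min\{d_\ell,(1+\beta)J_\ell\}\big),\qquad \tau=\frac{\sum_\ell\mathbb E\big(d_\ell-(1+\beta)I_\ell\big)_+}{\|I\|_1}>0.$$

**Theorem 3.7 (error floor).** *Consider IPM with $\gamma=1$, blind or non-blind.*

*(a) For any data, a.s.*
$$\limsup_{T\to\infty}\frac{\sum_{t<T}\delta_t\,\Phi(|a^t|^2)}{\sum_{t<T}\delta_t}\le0.$$

*(b) With probability at least $1-4/(\tau^2\|I\|_1)$ over the Poisson data, every run satisfies a.s.*
$$\limsup_{t\to\infty}\frac{\big\||a^t|^2-I\big\|_1}{\|I\|_1}\ge\frac{\tau}{2\max\{1,\beta\}}.$$

*(c) Fix $\lambda$ and a base scan, and let the number of passes tend to infinity. Then $\tau$ is constant and $\|I\|_1\to\infty$. In contrast, the same relative error tends to zero a.s. for any points whose objective value is at most that of the truth.*

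A critical point of the unregularized IPM conserves photons: differentiating along $z$ gives $\|Az\|^2=\sum_\ell d_\ell$. Part (a) says that the algorithm credits a pixel with at most $(1+\beta)|a_\ell|^2$ of its photons.

The last theorem identifies nonzero limits. For $c>0$, let $r_d(c)=\sqrt d/(1+c)$ for AGM and $r_d(c)=\sqrt{d/(1+c)}$ for IPM. With $r=r_d(c)$, we have $\varphi_d'(r)=-cr$. Define
$$\varphi_d^{[c]}(x)=\begin{cases}\varphi_d(x),&x\ge r,\\ \varphi_d(r)+\frac c2(r^2-x^2),&x<r.\end{cases}\tag{7}$$
As a function of $a\in\mathbb C$, $\varphi_d^{[c]}(|a|)$ is continuously differentiable. It is the proximal hull [16] obtained by adding $\frac c2|a|^2$, taking the convex envelope and subtracting $\frac c2|a|^2$. Let $F^{[c]}$ be (1) with $\varphi^{[c]}$ in place of $\varphi$.

**Theorem 3.8 (limits of a different objective).** *Consider the non-blind case with $\gamma=1$. Let $z^\star\ne0$, $a^\star=Az^\star$, $\Gamma=\{e^{i\phi}z^\star:\phi\in\mathbb R\}$ and $r_\ell=r_{d_\ell}(\beta/2)$. Suppose that*

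- *$|a_\ell^\star|\notin\{0,r_\ell\}$ for every lit pixel $\ell$;*
- *every entry of $\nabla z^\star$ has modulus at least $3\lambda/\beta_2$;*
- *$z^\star$ is a critical point of $F^{[\beta/2]}$ whose Hessian is positive definite on the orthogonal complement of $iz^\star$.*

*For every $\epsilon>0$, there are a nonempty open set of initial states and a number $\eta>0$ with the following property. If $\sum_t\delta_t^2\le\eta$, then from each of these states, with probability at least $1-\epsilon$:*

1. *$\operatorname{dist}(z^t,\Gamma)\to0$;*
2. *at each pixel with $|a^\star_\ell|<r_\ell$, along the times at which its scan is sampled,*
$$|\Lambda_\ell^{t+1}-\Lambda_\ell^t|\to\beta\sqrt{r_\ell^2-|a_\ell^\star|^2}.$$

*If at least one pixel has $|a^\star_\ell|<r_\ell$, no point of $\Gamma$ is the object of a KKT point of (1).*

## 4. Numerical Results

The numbers in this section are evaluations of proved formulas, not simulations. We take $\beta=1/4$, the value used in [2]. The Poisson experiments in that paper have signal-to-noise ratios of about 35 dB or more, and we do not claim that they lie in the collapse regime.

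### 4.1. Low dose

For the unweighted estimator, the critical dose is $\log5\approx1.61$ photons per detector pixel. For the weighted estimator with $\gamma=0.1$, Theorem 3.6(a) applies when $\nu\le0.17$.

For example, take $\gamma=1$, a $512\times512$ object, a $256\times256$ probe of constant modulus and a periodic raster with step 8. Then $\varrho=1024$. At $\nu=1$ we have $H>0.0205$. Except on a set of data of probability below $3\times10^{-4}$, every run converges a.s. to the zero image. If the patterns are flat, these data contain about a thousand photons per object pixel.

### 4.2. Moderate dose

Reconstructions are often compared with the truth after fitting a global complex factor. The next example shows that the error in Theorem 3.8 survives this correction.

Take $m=2$ and $n\ge3$, let the base scan consist of all periodic shifts, and let $\omega$ be a multiple of $(1,2i)\otimes(1,2i)$. The empty specimen $\mathbf 1$ gives flat patterns. In this subsection $\nu$ denotes their intensity, and we assume $\nu>\log(1+2/\beta)$.

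Let $B=1+\beta/2$ and $\xi\sim\operatorname{Poisson}(\nu)$. The function $x\mapsto\mathbb E\min\{\xi,Bx\}$ is concave and bounded, and its slope at zero exceeds one. It therefore has a unique positive fixed point $x$. Assume that $Bx$ is not an integer, and put $k=\lfloor Bx\rfloor$.

**Proposition 4.1.** *Consider IPM with $\lambda=0$ and $\gamma=1$. Let $z^\natural=\mathbf 1+\varepsilon h$, where $\sum_ih_i=0$ and $\varepsilon$ is small. Almost surely, for all large numbers $L$ of passes, there is a point $z_L^\star$ that satisfies the hypotheses of Theorem 3.8 and is not a critical point of (1). Moreover,*
$$\lim_{L\to\infty}z_L^\star=\sqrt{x/\nu}\,(\mathbf 1+G\varepsilon h)+O(\varepsilon^2),\qquad G=1+\frac{\nu\,\mathbb P(\xi=k-1)}{\mathbb P(\xi\le k-1)}\Big(\frac{Bx}k-1\Big)>1.$$

The proof is in Appendix C. To first order, both the phase and the absorption contrast are multiplied by $G$.

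*Table 1. Recovered intensity and contrast gain for $\beta=1/4$.*

| Dose $\nu$ | 2.5 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| $k$ | 1 | 1 | 2 | 4 | 9 |
| Intensity ratio $x/\nu$ | 0.41 | 0.50 | 0.64 | 0.72 | 0.85 |
| Contrast gain $G$ | 1.41 | 3.09 | 2.42 | 1.02 | 1.22 |

## 5. Conclusion

With decreasing primal steps, the penalty of stochastic ADMM affects which problem is solved. If $(1+\beta)\kappa<1$, the method returns the zero image from any initialization. At higher doses it can converge to a minimizer of $F^{[\beta/2]}$ that is not critical for $F$. A KKT guarantee for IPM without a hypothesis on the multipliers must therefore tie the penalty to the data or change the algorithm.

Three questions remain open. The threshold $(1+\beta)\kappa=1$ is sharp for the collapse of all runs, but we do not know whether typical runs keep collapsing up to $(1+\beta/2)\kappa=1$, as Theorem 3.8 suggests. That theorem is local and does not exclude other attractors. Finally, we have not determined the best constant for the weighted estimator.

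## Appendix A. Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* (a) We have $u=a-(e-p)$ and $\beta e=u-\sigma$, which gives the identity. Also
$$\sigma=\big((1+\beta)U(|w|)-\beta|w|\big)\operatorname{sgn}w.$$
The scalar factor equals $\sqrt d$ for AGM and lies in $[0,\sqrt{(1+\beta)d}]$ for IPM.

(b) Let $c=\beta/(2(1+\beta))$. For both metrics, $U(x)-cx$ is nonnegative and nondecreasing. Hence $\psi$ is $c$-strongly convex on $\mathbb C$, and $u\in\partial\psi(w)$. This includes $w=0$, where $\partial\psi(0)$ is the disc of radius $U(0)$.

Put $w'=a+e$, so that $u=a+w-w'$. Since $\psi$ is even, the subgradient inequality at the point $-w'$ gives
$$\psi(w')\ge\psi(w)-\langle u,w+w'\rangle+\tfrac c2|w+w'|^2.$$
Now $\langle u,w+w'\rangle=\langle a,w+w'\rangle+|w|^2-|w'|^2$. With $V(w)=|w|^2-\psi(w)$, we obtain
$$\langle a,w+w'\rangle-\tfrac c2|w+w'|^2\ge V(w')-V(w).\tag{8}$$

Let $s=(1+\beta)a-\frac\beta2(w+w')=a-\frac\beta2(p+e)$. Expanding the square and using $\beta^2/4=\beta(1+\beta)c/2$, we get from (8)
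$$|s|^2\le(1+\beta)^2|a|^2+\beta(1+\beta)\big(V(w)-V(w')\big).$$
By (a), $\sigma=s-(1+\frac\beta2)(e-p)$. The claim now follows from
$$\langle\tilde a,s\rangle\le\frac{1+\beta}2|\tilde a|^2+\frac{|s|^2}{2(1+\beta)}.$$

(c) For IPM, $U(x)\big((1+\beta)U(x)-\beta x\big)=d$, so $\langle u,\sigma\rangle\le d$. By (a),
$$\langle a-u,\sigma\rangle=\langle e-p,a\rangle-\beta\langle e-p,e\rangle-|e-p|^2\le Q_2(p)-Q_2(e).$$
Adding the two bounds proves (c). ∎

*Proof of Lemma 2.2.* Omit the index $t$, and let $x=\nabla z+q$. Comparing the proximal objective at $v$ and at $x$ gives
$$\tfrac12\|f\|^2\le\frac\lambda{\beta_2}\big(R(x)-R(v)\big).$$
Since $R$ is Lipschitz, $f$ is bounded.

For $0<s<1$ we have $R(sv)\le R(v)$, so minimality of $v$ forces $\|v-x\|\le\|sv-x\|$. Letting $s\uparrow1$ gives $\langle f,v\rangle\ge0$. Since $\nabla z=v+f-q$,
$$\langle\nabla z,f\rangle\ge\langle f-q,f\rangle\ge\tfrac12\|f\|^2-\tfrac12\|q\|^2.\qquad∎$$

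## Appendix B. Proofs of Section 3

We use the fact that a martingale with square-integrable increments converges a.s. on the event that its conditional variances are summable. We also need the matrix Chernoff inequality.

**Lemma B.1** ([18, Theorem 1.1]). *Let $Y_\ell$ be finitely many independent positive semidefinite matrices of dimension $D$. Suppose that $\|Y_\ell\|\le K$ and $\|\sum_\ell\mathbb EY_\ell\|\le\mu<\theta$. Then*
$$\mathbb P\Big(\Big\|\sum_\ell Y_\ell\Big\|\ge\theta\Big)\le D\exp\Big(-\frac{\theta\log(\theta/\mu)-\theta+\mu}{K}\Big).$$

Let $\chi_j^t$ be the indicator of $j\in n^t$. The update of $p$ in (2) gives
$$\frac bN(e_j^t-p_j^t)=(p_j^{t+1}-p_j^t)-\Big(\chi_j^t-\frac bN\Big)(e_j^t-p_j^t)-\chi_j^t(a_j^{t+1}-a_j^t).\tag{9}$$
The middle term on the right is a martingale difference. Below, $C$ denotes constants independent of $t$.

### B.1. Proof of Lemma 3.2

Lemma 2.1(a) gives $(1+\beta)e^t=a^t+p^t-\sigma^t$, with $\sigma^t$ bounded. So either $p_j^{t+1}=p_j^t$, or
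$$\|p_j^{t+1}\|\le\frac{\|p_j^t\|}{1+\beta}+C\big(1+\|a^t\|+\|a^{t+1}\|\big).$$
By induction, $\|p^t\|+\|e^t\|\le C(1+\max_{s\le t}\|a^s\|)$. Together with Lemma 2.2 and the update of $q$, this proves the first assertion.

Now let the probe be known, and put $M_t=1+\max_{s\le t}\|z^s\|_\infty$. Then $p^t,e^t,g^t$ are $O(M_t)$ with deterministic constants, and $M_{t+1}\le(1+C\delta_t)M_t$. By (5) and Lemmas 2.1(a) and 2.2,
$$z^{t+1}=z^t-\delta_tKz^t+\delta_t\zeta^t+\delta_t\xi^t.$$
Here $K=\Pi\tilde A^*A$ is positive diagonal, $\|\zeta^t\|\le C$, and
$$\xi^t=\mathbb E_tg^t-g^t+\Pi\tilde A^*(e^t-p^t).$$

We claim that $\sum_t\delta_t\xi^t/M_t$ converges a.s. By (9), each term is the sum of a martingale difference of size $O(\delta_t)$, an error $O(\delta_t^2)$, and a fixed matrix applied to $(\delta_t/M_t)(p^{t+1}-p^t)$. Sum the last part by parts. The boundary term tends to zero, and
$$\|p^{t+1}\|\Big(\frac{\delta_t}{M_t}-\frac{\delta_{t+1}}{M_{t+1}}\Big)\le C(\delta_t-\delta_{t+1})+C\delta_t^2$$
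is summable. This proves the claim.

Choose a random $T$ such that $\delta_T\|K\|\le1$ and $\|\sum_{k=s}^t\delta_k\xi^k/M_k\|_\infty\le\frac12$ for all $t\ge s\ge T$. Fix a pixel $i$, and let $P_{s,t}=\prod_{k=s+1}^t(1-\delta_kK_{ii})$. Then
$$z_i^{t+1}=P_{T-1,t}z_i^T+\sum_{s=T}^tP_{s,t}\delta_s\zeta_i^s+\sum_{s=T}^t(P_{s,t}M_s)\frac{\delta_s\xi_i^s}{M_s}.$$
The middle sum is bounded, because $\sum_sP_{s,t}\delta_s\le1/K_{ii}$. The weights $P_{s,t}M_s$ are nonnegative and nondecreasing in $s$, so Abel's inequality bounds the last sum by $M_t/2$. Thus
$$M_{t+1}\le\max\{M_t,\ M_T+C+M_t/2\}\qquad(t\ge T),$$
and $M_t$ is bounded. ∎

### B.2. Proof of Lemma 3.3

Let $\Delta_t$ be the bracket in the series, and let $Q^t=Q(\omega^t,z^t,p_j^t)$. All iterates are bounded, and the increments of $\omega^t,z^t,a^t$ are $O(\delta_t)$. By (2),
$$\chi_j^t\Delta_t=Q^{t+1}-Q^t+O(\delta_t).$$
Since $Q^t$ is bounded and $\delta_t\downarrow0$, Dirichlet's test shows that $\sum_t\delta_t\chi_j^t\Delta_t$ converges.

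The bounded quantity $\Delta_t$ is determined by the past, so the martingale $\sum_t\delta_t(\chi_j^t-b/N)\Delta_t$ converges too. Subtracting the two series proves the first assertion. The second is the same argument with $\chi_j^t$ replaced by $1$. ∎

### B.3. Proof of Proposition 3.4

Let $\|z\|_*^2=\langle z,\Pi^{-1}z\rangle$. Then
$$\delta_t\langle\Pi^{-1}z^t,g^t\rangle=\tfrac12\|z^t\|_*^2-\tfrac12\|z^{t+1}\|_*^2+O(\delta_t^2),$$
so the left side has bounded partial sums. Replace $g^t$ by the right side of (5). This changes the sums by a convergent martingale and, in the blind case, by terms $O(\delta_t^2)$. Hence
$$\sum_{t<T}\delta_t\big(\beta\langle\tilde a^t,e^t\rangle+\beta_2\langle\nabla z^t,f^t\rangle\big)$$
is bounded in $T$. By Lemmas 2.1(a) and 2.2, the expression in parentheses is at least
$$\langle\tilde a^t,a^t-\sigma^t\rangle-\langle\tilde a^t,e^t-p^t\rangle+\tfrac{\beta_2}2\big(\|f^t\|^2-\|q^t\|^2\big).$$
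By Lemma 3.3, the last two terms contribute convergent series. ∎

### B.4. Proof of Theorem 3.5

(a) Let $x_t=\langle\tilde a^t,a^t\rangle\ge\gamma\|a^t\|^2$. On unlit pixels $\sigma^t=0$. On lit pixels we apply Lemma 2.1(b), whose function $Q_1$ is locally Lipschitz in all its variables. By (6) and Lemma 3.3,
$$\sum_{t<T}\delta_t\langle\tilde a^t,\sigma^t\rangle\le(1+\beta)\kappa\sum_{t<T}\delta_tx_t+O(1).$$
Since $(1+\beta)\kappa<1$, Proposition 3.4 gives $\sum_t\delta_tx_t<\infty$.

We have $|x_{t+1}-x_t|\le C\delta_t$, so $|x_{t+1}^2-x_t^2|\le2C\delta_tx_t+C^2\delta_t^2$ is summable. Thus $x_t$ converges, and its limit is zero because $\sum_t\delta_t=\infty$. Hence $a^t\to0$. For a known probe, $A$ is injective, so $z^t\to0$.

For IPM, the term of any lit pixel tends to $+\infty$, and the other terms of (1) are bounded below. The KKT conditions require $u=Az$ and contain $d_\ell/|u_\ell|$, so they cannot hold when $Az=0$.

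(b) The function $F^{[\beta]}$ is continuously differentiable and coercive. Near the origin,
$$F^{[\beta]}(z)-F^{[\beta]}(0)=\tfrac12\|Az\|^2-\tfrac{1+\beta}2\|Az\|_{\mathcal D}^2.$$
This is nonpositive along a maximizer of (6). Hence $F^{[\beta]}$ has a global minimizer $z\ne0$.

Put $a=Az$ and $q=0$, and let $\beta p_\ell$ be the gradient of $\varphi_{d_\ell}^{[\beta]}(|\cdot|)$ at $a_\ell$. Then $A^*p=0$. Note that $r_d(\beta)=U(0)$.

- If $|a_\ell|>U(0)$, then $w_\ell$ is a positive multiple of $a_\ell$, and (3) gives $u_\ell=a_\ell$.
- If $|a_\ell|\le U(0)$, then $w_\ell=0$, and we choose $\operatorname{sgn}0$ so that $u_\ell=a_\ell$.

Thus $e=p$. Also $f=0$, since $\lambda=0$. As $b=N$, (5) gives $g=0$, and the state is constant.

(c) Use all $n^2$ periodic shifts of a probe that equals $m$ at the origin of its window and vanishes elsewhere. Then $A_jz=z_j\mathbf 1$. Let each pattern consist of $k$ ones and $m^2-k$ zeros, so $\kappa=k/m^2$.

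Set $z=x\mathbf 1$, with $x=\kappa$ for AGM and $x=\sqrt\kappa$ for IPM. Set $q=0$ and $p_\ell=\varphi'_{d_\ell}(x)/\beta$. The inequality $(1+\beta)\kappa>1$ gives $w_\ell>0$ at every pixel, so $e=p$ by (3). The entries of $p$ sum to zero in each pattern, so $A_j^*e_j=0$ for every $j$. Finally, $\nabla z=0$ forces $v=f=0$. Hence $g=0$ for every mini-batch. ∎

### B.5. Proof of Theorem 3.6

Pixels are lit independently, each with probability at most $1-e^{-\nu}$.

(a) Let $W=\tilde A^*A$, and let $\mathbf a_\ell,\tilde{\mathbf a}_\ell$ be the rows of $A,\tilde A$. Define
$$X_\ell=\tfrac12W^{-1/2}\big(\mathbf a_\ell^*\mathbf a_\ell+\tilde{\mathbf a}_\ell^*\tilde{\mathbf a}_\ell\big)W^{-1/2}.$$
Then $\kappa=\|\sum_{\ell\in\mathcal D}X_\ell\|$. The full sum $\sum_\ell X_\ell$ is diagonal, with entries
$$\frac{\sum_j\omega_{ij}^2(1+\varpi_{ij}^2)}{2\sum_j\omega_{ij}^2\varpi_{ij}}\le\frac{1+\gamma^2}{2\gamma}.$$
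So the mean of $\sum_{\ell\in\mathcal D}X_\ell$ has norm at most $\mu$.

If $\ell$ belongs to scan $j$, the entries of $\mathbf a_\ell$ have moduli $\omega_{ij}/m$. Therefore
$$\|X_\ell\|\le\operatorname{tr}X_\ell=\frac1{m^2}\sum_i\frac{(1+\varpi_{ij}^2)\omega_{ij}^2}{2W_{ii}}\le\frac1{\gamma^3\varrho}.$$
Apply Lemma B.1 to $Y_\ell=\mathbb 1_{\{\ell\in\mathcal D\}}X_\ell$.

(b) For any probe and object, the vector $Az$ is the same in all passes. Hence $\kappa$ is at most the largest fraction of passes in which a given pixel of the base scan is lit. Apply Lemma B.1 with $D=1$ and $K=1/L$ to each of these $Nm^2/L$ pixels.

(c) Taking $z=z^\natural$ in (6) shows that $\kappa$ is at least the fraction of lit pixels. This fraction has mean $\mu>\theta$, and Hoeffding's inequality gives the bound. ∎

### B.6. Proof of Theorem 3.7

(a) Fix $\epsilon>0$. At each detector pixel choose a Lipschitz function $\zeta(a)\in[0,1]$ that equals $1$ when $(1+\beta)|a|^2\le d$ and $0$ when $(1+\beta)|a|^2\ge d+\epsilon$.

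Multiply Lemma 2.1(b), with $\tilde a=a$, by $\zeta(a)$. Multiply Lemma 2.1(c) by $1-\zeta(a)$, and add. This gives
$$\langle a,\sigma\rangle\le\min\{d,(1+\beta)|a|^2\}+\epsilon+Q(a,p)-Q(a,e),$$
where $Q=\zeta Q_1+(1-\zeta)Q_2$ is locally Lipschitz. Lemma 3.3 and Proposition 3.4 yield
$$\sum_{t<T}\delta_t\Phi(|a^t|^2)\le Nm^2\epsilon\sum_{t<T}\delta_t+O(1).$$
Divide by $\sum_{t<T}\delta_t$, let $T\to\infty$, and then let $\epsilon\to0$ along a sequence.

(b) The function $\Phi$ is $\max\{1,\beta\}$-Lipschitz for the $\ell_1$ norm. By (a), $\liminf_t\Phi(|a^t|^2)\le0$. Hence
$$\limsup_t\big\||a^t|^2-I\big\|_1\ge\frac{\Phi(I)}{\max\{1,\beta\}}.$$
We have $\mathbb E\Phi(I)=\tau\|I\|_1$. Each summand of $\Phi(I)$ is a 1-Lipschitz function of one count, so $\operatorname{Var}\Phi(I)\le\|I\|_1$. By Chebyshev's inequality, $\Phi(I)\ge\tau\|I\|_1/2$ with the stated probability.

(c) The first assertion is immediate. For the second, restrict all vectors to the base scan, and let $\bar d$ be the average of the counts over the $L$ passes. Put
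$$\mathcal K(J)=\sum_\ell\Big(J_\ell-\bar d_\ell+\bar d_\ell\log\frac{\bar d_\ell}{J_\ell}\Big)\ge\big\|\sqrt J-\sqrt{\bar d}\big\|^2.$$
Suppose a point with intensities $J$ has objective value at most that of the truth. Then
$$\mathcal K(J)\le\mathcal K(I)+2\lambda R(\nabla z^\natural)/L.$$
Since $\bar d\to I$ a.s., the right side tends to zero, and so $J\to I$. ∎

### B.7. Proof of Theorem 3.8

Write $\hat F=F^{[\beta/2]}-F^{[\beta/2]}(z^\star)$. This function is smooth near $\Gamma$ and invariant under a global phase.

*Step 1: the multipliers for frozen $z$.* Let $z$ be near $\Gamma$. At one detector pixel, put $E(w)=w-U(|w|)\operatorname{sgn}w$ and $T_a(p)=E(a+p)$. For $w\ne0$, the derivative $DE(w)$ is symmetric. Its radial eigenvalue is $1-U'(|w|)\in(0,1)$, and its tangential eigenvalue is $1-U(|w|)/|w|$. We define an invariant set $\mathcal C(a)$ in three cases.

- *Unlit pixel.* Here $E(w)=w/(1+\beta)$, and we take $\mathcal C(a)=\{a/\beta\}$.
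- *Lit pixel with $|a|>r_\ell$.* Take $\mathcal C(a)=\{\varphi_d'(|a|)\operatorname{sgn}(a)/\beta\}$. Since $\varphi_d'(|a|)>-\beta|a|/2$, the point $w=a+p$ is a positive multiple of $a$ with $|w|>|a|/2$. By (3), $p$ is fixed, and the tangential eigenvalue $1-|a|/|w|$ lies in $(-1,1)$.
- *Lit pixel with $0<|a|<r_\ell$.* Take $\mathcal C(a)=\{p_+,p_-\}$, where
$$p_\pm=\tfrac12\Big(-a\pm i\operatorname{sgn}(a)\sqrt{r_\ell^2-|a|^2}\Big).$$
The points $w_\pm=a+p_\pm$ have modulus $r_\ell/2$, and $U(r_\ell/2)=r_\ell$ by (3). Hence $T_a(p_\pm)=-w_\pm=p_\mp$. Both tangential eigenvalues equal $-1$, so each derivative preserves the length of tangential vectors and shortens all others. The points $w_+$ and $w_-$ are not collinear with the origin. The product of the two derivatives therefore has norm less than one.

In all three cases, for $p\in\mathcal C(a)$,
$$\|D(T_a^2)(p)\|<1,\qquad \tfrac\beta2\big(p+T_a(p)\big)=\operatorname{grad}_a\varphi_d^{[\beta/2]}(|a|).\tag{10}$$

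We treat $q$ in the same way, using the map $q\mapsto f$ at each image pixel. If $\lambda=0$, this map is zero. Otherwise let $\lambda'=\lambda/\beta_2$ and $x=(\nabla z)_i\in\mathbb C^2$. When both entries of $w=x+q$ exceed $\lambda'$ in modulus, the proximal formula [11], [2, Lemma 2.1] gives
$$f=\lambda'\operatorname{sgn}w-\alpha\lambda'\frac{\xi}{\|\xi\|},\qquad \xi=w-\lambda'\operatorname{sgn}w.$$

Take $q=\lambda'(\operatorname{sgn}x-\alpha x/\|x\|)=\lambda'\operatorname{grad}R(x)$. Then $|w_k|\ge|x_k|$ for both entries, and $\xi=(1-\alpha\lambda'/\|x\|)x$. Hence $q$ is a fixed point. For $z\in\Gamma$, the derivative there has norm at most
$$\frac{\lambda'}{\min_k|w_k|}+\frac{\alpha\lambda'}{\|\xi\|}\le\frac13+\frac1{3\sqrt2-1}<1.$$

*Step 2: tracking.* By compactness of $\Gamma$, there are $\varepsilon_0>0$ and $c_0\in(0,1)$ such that
$$\operatorname{dist}(T_a^2p,\mathcal C(a))\le c_0^2\operatorname{dist}(p,\mathcal C(a))$$
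whenever $\operatorname{dist}(z,\Gamma)$ and $\operatorname{dist}(p,\mathcal C(a))$ are at most $2\varepsilon_0$. On this region, the function
$$\Delta(a,p)=\operatorname{dist}(p,\mathcal C(a))+c_0^{-1}\operatorname{dist}(T_ap,\mathcal C(a))$$
is Lipschitz and satisfies $\Delta(a,T_ap)\le c_0\Delta(a,p)$. Let $\Delta^t$ be the vector of these quantities at time $t$, including their analogues for $q$.

Let $S$ be the first time at which $\operatorname{dist}(z^t,\Gamma)$ or $\|\Delta^t\|$ exceeds $\varepsilon_0$. Put
$$\eta_0^2=\operatorname{dist}(z^0,\Gamma)^2+\|\Delta^0\|^2+\sum_t\delta_t^2,$$
and assume that $\eta_0$ is small. For $t<S$, each component of $\Delta^t$ contracts by the factor $c_0$ if its multiplier is updated, and in any case changes by a further $O(\delta_t)$. Each multiplier is updated with probability at least $b/N$. So, for some $c>0$,
$$\mathbb E_t\|\Delta^{t+1}\|^2\le(1-c)\|\Delta^t\|^2+C\delta_t^2\quad\text{on }\{t<S\}.$$
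Summing gives
$$\mathbb E\sum_{t\le S}\|\Delta^t\|^2\le C\eta_0^2.\tag{11}$$

*Step 3: the object.* Write $\beta e^t=\frac\beta2(e^t+p^t)+\frac\beta2(e^t-p^t)$. By (5), (9), (10) and the fixed point for $q$, we have for $t<S$
$$z^{t+1}=z^t-\delta_t\Pi\operatorname{grad}\hat F(z^t)+\zeta^t.$$
Here $\zeta^t$ is the sum of three terms:

- a martingale difference of size $O(\delta_t)$;
- a fixed matrix applied to $\delta_t(p^{t+1}-p^t)$;
- an error $O(\delta_t\|\Delta^t\|+\delta_t^2)$.

Set $\zeta^t=0$ for $t\ge S$. Apply Doob's inequality to the first term, summation by parts to the second, and (11) to the third. It follows that the tails $\rho^t=\sum_{s\ge t}\zeta^s$ exist and tend to zero a.s., with $\mathbb E\sup_t\|\rho^t\|\le C\eta_0$. By Markov's inequality, with probability at least $1-C\sqrt{\eta_0}$,
$$\sup_t\|\rho^t\|\le\sqrt{\eta_0},\qquad \sup_{t\le S}\|\Delta^t\|\le\sqrt{\eta_0}.\tag{12}$$

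For $t<S$, the sequence $\hat z^t=z^t+\rho^t$ satisfies
$$\hat z^{t+1}=\hat z^t-\delta_t\Pi\operatorname{grad}\hat F(\hat z^t-\rho^t).$$
By the Hessian hypothesis, we may take $\varepsilon_0$ so small that both $\hat F$ and $\|\operatorname{grad}\hat F\|^2$ are comparable to $\operatorname{dist}(\cdot,\Gamma)^2$ within distance $2\varepsilon_0$ of $\Gamma$. On the event (12), Taylor's formula gives, for some $c>0$,
$$\hat F(\hat z^{t+1})\le(1-c\delta_t)\hat F(\hat z^t)+C\delta_t\|\rho^t\|^2\qquad(t<S).\tag{13}$$
Hence $\operatorname{dist}(z^t,\Gamma)\le C\sqrt{\eta_0}$ for $t\le S$. For small $\eta_0$, this and (12) force $S=\infty$.

Since $\rho^t\to0$ and $\sum_t\delta_t=\infty$, (13) gives $\operatorname{dist}(z^t,\Gamma)\to0$. By (11), $\Delta^t\to0$. The limit of the multiplier increments follows from $|p_+-p_-|=\sqrt{r_\ell^2-|a|^2}$. An upper bound on $\operatorname{dist}(z^0,\Gamma)^2+\|\Delta^0\|^2$ defines the required open set.

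*Step 4: failure of the KKT conditions.* The function $F$ is smooth on $\Gamma$, so the KKT conditions there imply $\operatorname{grad}F=0$. Since $\operatorname{grad}\hat F(z^\star)=0$,
$$\langle\operatorname{grad}F(z^\star),z^\star\rangle=\sum_{\ell:\,|a_\ell^\star|<r_\ell}|a_\ell^\star|\Big(\varphi'_{d_\ell}(|a_\ell^\star|)+\frac\beta2|a_\ell^\star|\Big).$$
Every term is negative. If the sum is nonempty, no point of $\Gamma$ is critical for $F$. ∎

## Appendix C. Proof of Proposition 4.1

Let $J(z)$ be the vector of intensities of the base scan. We first show that the kernel of $DJ(\mathbf 1)$ is $i\mathbb R\mathbf 1$.

Each pattern determines the periodic autocorrelation of its exit wave. Let $T_1,T_2$ be the two unit shifts of the image. In a direction $\dot z$, the derivatives of the autocorrelations at lags $(0,0)$, $(1,0)$ and $(0,1)$ are nonzero multiples of
$$(1+4T_1)(1+4T_2)\operatorname{Re}\dot z,\qquad(1+4T_2)(T_1-1)\operatorname{Im}\dot z,\qquad(1+4T_1)(T_2-1)\operatorname{Im}\dot z.$$
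The operators $1+4T_1$ and $1+4T_2$ are invertible. So a kernel vector has zero real part and constant imaginary part.

Next, $k\ge1$, since $Bx<1$ would give $x=Bx(1-e^{-\nu})>x$. For a Poisson variable $\xi_s$ of mean $s$, put
$$P(s)=\mathbb P(\xi_s>k),\qquad D(s)=s\,\mathbb P(\xi_s\le k-1),\qquad X(s)=\frac{D(s)}{1-BP(s)}.$$
The fixed-point equation for $x$ reads $x=D(\nu)+BxP(\nu)$. Thus $1-BP(\nu)>0$ and $X(\nu)=x$.

Near $z_0=\sqrt{x/\nu}\,\mathbf 1$, every $BJ_\ell(z)$ lies in $(k,k+1)$. The second case of (7) then applies exactly to the counts exceeding $k$. On this neighborhood, up to an additive constant,
$$\frac1LF^{[\beta/2]}(z)=\frac12\sum_\ell\Big((1-B\hat P_\ell)J_\ell(z)-\hat D_\ell\log J_\ell(z)\Big).\tag{14}$$
Here $\hat P_\ell$ and $\hat D_\ell$ are the averages of $\mathbb 1_{\{d>k\}}$ and $d\,\mathbb 1_{\{d\le k\}}$ over the passes. They converge a.s. to $P(I_\ell)$ and $D(I_\ell)$.

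For the coefficients $P(\nu)$ and $D(\nu)$, the point $z_0$ minimizes every summand of (14). The Hessian there is a positive multiple of the form $\|DJ(z_0)\dot z\|^2$, so it is positive definite on the orthogonal complement of $iz_0$.

Fix the phase by requiring $\sum_iz_i>0$. By the implicit function theorem, nearby coefficients give a nondegenerate local minimizer that depends smoothly on them. For small $\varepsilon$ and large $L$, this defines $z_L^\star$, which satisfies the hypotheses of Theorem 3.8. Some count eventually exceeds $k$, so $z_L^\star$ is not critical for (1).

With the limiting coefficients, the summand $\ell$ of (14) is minimized at $J_\ell=X(I_\ell)$. Put $G=\nu X'(\nu)/X(\nu)$. Then
$$X(I_\ell)=x+\frac{Gx}\nu\,\varepsilon\,(DJ(\mathbf 1)h)_\ell+O(\varepsilon^2)=J_\ell\Big(\sqrt{x/\nu}\,(\mathbf 1+G\varepsilon h)\Big)+O(\varepsilon^2).$$
So the gradient of the limiting function at $\sqrt{x/\nu}\,(\mathbf 1+G\varepsilon h)$ is $O(\varepsilon^2)$. By nondegeneracy, its minimizer lies within $O(\varepsilon^2)$ of that point.

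Finally, use $\frac{d}{ds}\mathbb P(\xi_s\le k)=-\mathbb P(\xi_s=k)$ and $\mathbb P(\xi=k)=\nu\,\mathbb P(\xi=k-1)/k$. Logarithmic differentiation of $X$ gives
$$G=1-\frac{\nu\,\mathbb P(\xi=k-1)}{\mathbb P(\xi\le k-1)}+\frac{\nu B\,\mathbb P(\xi=k)}{1-BP(\nu)}=1+\frac{\nu\,\mathbb P(\xi=k-1)}{\mathbb P(\xi\le k-1)}\Big(\frac{Bx}k-1\Big).$$
This exceeds one because $Bx>k$. ∎
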